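# Exact sampling of stationary nonlinear Fokker-Planck equations with singular and nonconvex interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from the $N$-body Gibbs measure solves a stationary nonlinear Fokker-Planck equation only up to a bias, and for opposite point charges this measure does not exist. We determine when the solution itself can be sampled exactly. Consider a bounded domain, a bounded external potential, a locally integrable interaction kernel and a solution with bounded density. We prove that the linearized equation is invertible if and only if there is an exact sampler that remains valid under small perturbations of the external potential and evaluates it finitely many times on average. Our sampler starts from one coarse approximation of the solution, and its cost has exponential tails. No convexity, symmetry or stability is needed. For the three-dimensional multi-species Poisson-Boltzmann equation with the exact Coulomb kernel, no initial approximation is required, and the number of queries is polynomial in the coupling constant, the size of the external potentials and a given bound on the densities. For bounded kernels we also give a dimension-free version based on single-particle Gibbs updates.

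## 1 Introduction

Stationary nonlinear Fokker-Planck equations describe the equilibria of electrolytes, self-gravitating gases and wide neural networks. For one species with external potential $U$ and interaction potential $W$, the equation reads
$$
\nabla\cdot\big(\rho(\nabla U+\nabla W*\rho)\big)+\beta^{-1}\Delta\rho=0 .
$$
Its zero-flux solutions are the probability densities satisfying
$$
\rho=Z^{-1}\exp\big(-\beta(U+W*\rho)\big). \tag{1.1}
$$
With several charged species and the Coulomb kernel, (1.1) becomes the Poisson-Boltzmann (PB) equation.

Li, Tang and Zhang [14] proposed to solve (1.1) by sampling from the Gibbs measure
$$
\rho_N\propto\exp\Big(-\beta\sum_iU(x_i)-\frac{\beta}{N-1}\sum_{i<j}W(x_i-x_j)\Big). \tag{1.2}
$$
For bounded $W$ and $\beta<(2\sqrt2\,e\|W\|_\infty)^{-1}$, they proved that the relative entropy of $\rho_N$ with respect to $\rho^{\otimes N}$ is bounded in $N$. They also tested the method on the three-dimensional PB equation, which their theorem does not cover.

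Three obstacles are built into (1.2). First, its marginal has a bias, in general of order $1/N$ [11, 12], so the complexity bounds of Kook et al. [11] are polynomial in the inverse accuracy. The leading term of this bias is removed in [7]. Second, although estimates for repulsive singular kernels are now available [5, 18], (1.2) cannot be normalized when point charges attract in three dimensions. Third, it selects the global minimizers of the free energy. Local minimizers need other methods [13], and saddle points are not seen at all.

There are also Monte Carlo methods that estimate functionals of the solution. Branching diffusions have been used for the PB potential [2], and randomized multilevel schemes give unbiased estimates of stationary expectations [1]. An unbounded unbiased estimate cannot in general be made nonnegative [9], so it does not provide a sampler. For an explicit, non-self-consistent target with a noisy potential, exact and high-accuracy samplers are given in [3, 6].

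In this paper we remove the three obstacles together.

- On a bounded domain, for bounded $U$ and locally integrable $W$, a bounded solution has an exact sampler of finite expected cost, valid for all nearby $U$, **if and only if it is nondegenerate** (Theorem 3.2). The solution may be unstable, and $W$ may be attractive or not even.
- Given a coarse approximation of a nondegenerate solution, the cost is polynomial in explicit condition numbers and has exponential tails (Theorem 3.1).
- The three-dimensional PB equation can be sampled exactly on any bounded domain and at any coupling, with no cutoff, hard core or initial approximation (Theorem 4.1). The algorithm needs a bound on the densities. In the geometry of [14], its cost is polynomial in the coupling alone.
- For bounded kernels, single-particle Gibbs updates with a fixed number of particles give a dimension-free version of the second result (Theorem 5.1).

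To our knowledge these results are new. Cost means the number of draws and evaluations of the data, in exact real arithmetic. Our polynomial exponents are large, and we make no claim of practical efficiency.

The proof rests on the following observation. A Monte Carlo approximation cannot be certified, but its expectation is deterministic and obeys a priori estimates with certainty. A Bernoulli factory [10, 17] turns such a priori smallness into smallness of every realization. A related device is used in [6]. We apply it to the residual of the equation and to the defect of an approximate inverse of the linearization. The equation for the correction then defines a subcritical branching process, in the spirit of the recursive algorithms of [8].

Section 2 contains the setup and a calculus of bounded estimators. Section 3 proves the general theorem and its converse. Section 4 treats the multi-species PB equation, and Section 5 returns to the Gibbs measure (1.2).

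## 2 Setup and properties of the stationary solutions and estimators

### 2.1 The stationary solutions

We absorb $\beta$ into the potentials. Let $(S,m)$ be a standard Borel probability space and let $\mathcal B$ be the space of bounded measurable functions on $S$. We write $\|\cdot\|$ for the supremum norm and for the operator norm on $\mathcal B$. For a probability measure $\pi$ and $v\in\mathcal B$, set
$$
\pi v=\int v\,d\pi,\qquad \pi_v=\frac{e^{-v}\pi}{\pi(e^{-v})}.
$$
Let $U\in\mathcal B$, and let $K$ be a measurable kernel with $\sup_x\int|K(x,y)|\,m(dy)<\infty$. Write $K\eta(x)=\int K(x,y)\,\eta(dy)$. A *solution* is a probability measure $\rho$ with bounded density such that
$$
\rho=m_{U+K\rho}. \tag{2.1}
$$
Equation (1.1) on a bounded domain is the case where $m$ is uniform and $K(x,y)=W(x-y)$.

Define
$$
A_\pi f(x)=\int K(x,y)\,\big(f(y)-\pi f\big)\,\pi(dy).
$$
The derivative of $v\mapsto v-K(\rho_v-\rho)$ at $v=0$ is $I+A_\rho$. We call $\rho$ *nondegenerate* if $I+A_\rho$ is invertible on $\mathcal B$. For symmetric $K$, this operator represents the Hessian of the free energy on mean-zero functions. Negative eigenvalues are allowed.

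### 2.2 Bounded estimators

A function $f$ has an *estimator of range $a$* if, given $x$, we can generate $Z$ with $|Z|\le a$ and $\mathbb EZ=f(x)$. An operator $P$ has an estimator of range $a$ if, given $x$, we can generate $(Z,Y)$ with $|Z|\le a$ and $Pf(x)=\mathbb E[Zf(Y)]$ for all $f\in\mathcal B$. Different calls use independent randomness.

Ranges add under sums. For operators, one chooses a summand with probability proportional to its range. Ranges multiply under products and compositions. Integrating against a probability measure that we can sample preserves the range.

A random count $T$ has *order $t$* if $\mathbb Ee^{T/t}\le2$, uniformly in the input. Suppose that a procedure makes $J$ subroutine calls, where $J$ has order $t_1\ge1$, and that each call has cost of order $t_2$ conditionally on the past. Then the total cost has order $2t_1t_2$. Indeed, if $T_j$ is the cost of the first $j$ calls, then $e^{T_j/(t_1t_2)}2^{-j/t_1}$ is a supermartingale, and the claim follows from optional stopping and the Cauchy-Schwarz inequality. Thus costs of polynomial order are stable under a bounded number of compositions.

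We use one result of Nacu and Peres [17, Theorem 2 and Proposition 21]. *If $F$ is real analytic on a closed interval in $(0,1)$ and takes values in $(0,1)$, then a coin of bias $F(p)$ can be simulated from a coin of unknown bias $p$ in this interval, and the number of tosses has an exponential tail uniformly in $p$.*

Unless stated otherwise, $C$ denotes an absolute constant. We fix $C_0=100$.

**Lemma 2.1.** *Let $f$ have an estimator of range $a$.*

1. *Let $F$ be holomorphic near $\{|z|\le2a\}$, real on the real axis, and bounded by $b$ on this disc. Then $F(f)$ has an estimator of range $2b$. The number of calls is geometric with mean $1$ and is drawn in advance.*
2. *If $\|f\|\le\varepsilon$ for a known $\varepsilon\le a$, then $f$ has an estimator of range $C_0\varepsilon$. The number of calls has order $C(a/\varepsilon)^2$.*
3. *If $f\ge0$ and $a\ge1$, then $e^{-f}$ has an estimator with values in $[0,2]$. The number of calls has order $Ca^C$.*

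*Proof.* (1) The Taylor coefficients satisfy $|F_j|\le b(2a)^{-j}$. Choose $j\ge0$ with probability $2^{-j-1}$ and return $2^{j+1}F_jZ_1\cdots Z_j$, where the $Z_i$ are estimates of $f(x)$.

(2) We may assume that $a=1$ and $\varepsilon<1/100$. Turn each estimate $Z$ into a sign that equals $+1$ with probability $(1+Z)/2$. Add such signs until the sum reaches $\pm L$, where $L=\lfloor1/(10\varepsilon)\rfloor$. Each block of $CL^2$ steps ends the walk with probability at least $1/2$, so its length has order $CL^2$.

By the gambler's ruin formula, the exit sign has mean
$$
t=\tanh\big(L\operatorname{artanh}f(x)\big),\qquad |t|\le1/8 .
$$
The Nacu-Peres theorem for $p\mapsto4p-3/2$ on $[7/16,9/16]$ gives a sign of mean $4t$. Hence $t$ has an estimator of range $1/4$. The function $F(z)=\tanh(L^{-1}\operatorname{artanh}z)$ is bounded by $1/L$ on $|z|\le1/2$, and $F(t)=f(x)$. Part (1) gives the range $2/L\le C_0\varepsilon$.

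(3) Let $\bar Z$ be the average of $\lceil(8C_0a)^2\rceil$ estimates, and put $f_\pm(x)=\mathbb E\bar Z_\pm$, where $\bar Z_\pm$ are the positive and negative parts. Then $f=f_+-f_-$. Since $f\ge0$,
$$
f_-(x)\le\mathbb E|\bar Z-f(x)|\le1/(8C_0).
$$
Toss a Poisson$(a)$ number of coins, each with an independent bias $\bar Z_+/a$. The probability of no heads is $e^{-f_+(x)}$. By (2), $f_-$ has an estimator of range $1/8$. By (1), $e^{f_-}-1$ then has one of range $2(e^{1/4}-1)<1$. Multiply the resulting estimates of $e^{-f_+}$ and $e^{f_-}$. ∎

### 2.3 Sampling from a linear equation

**Lemma 2.2.** *Let $\psi$ have an estimator of range $M$. Suppose that we can sample from $m$, and that $\pi=m_\psi$ has density $p\le\Lambda$, where $1\le\Lambda\le M$. Then we can sample from $\pi$, and $p$ has an estimator of range $12\Lambda$, both at a cost of order $CM^C$.*

*Proof.* Let $Z_0=m(e^{-\psi})$. Draw $Y_1,\dots,Y_n$ from $m$, and let $\hat\psi_j$ be the average of $n'$ estimates of $\psi(Y_j)$. The number
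$$
\ell=\mathbb E\log\Big(\frac1n\sum_je^{-\hat\psi_j}\Big)
$$
has an estimator of range $M$. Replacing $\hat\psi_j$ by $\psi(Y_j)$ changes $\ell$ by at most $\mathbb E\max_j|\hat\psi_j-\psi(Y_j)|\le M\sqrt{n/n'}$. The average $\bar p=n^{-1}\sum_jp(Y_j)$ satisfies $\mathbb E(\bar p-1)^2\le\Lambda/n$ and $|\log\bar p|\le2M$. Therefore
$$
|\ell-\log Z_0|\le M\sqrt{n/n'}+2\sqrt{\Lambda/n}+8M\Lambda/n\le1/(100C_0)
$$
for suitable $n,n'$ polynomial in $M$.

It follows that $f=\psi+\ell+\log(2\Lambda)$ is nonnegative. Lemma 2.1(3) gives a coin of bias $e^{-f}/2$. Rejection sampling from $m$ with this coin produces $\pi$, with acceptance probability at least $1/(8\Lambda)$.

The number $t=2\Lambda\,m(e^{-f})-1=Z_0e^{-\ell}-1$ satisfies $|t|\le1/(50C_0)$. By Lemma 2.1(2) it has an estimator of range $1/50$, so $(1+t)^{-1}$ has one of range $3$. Finally, $p=2\Lambda e^{-f}/(1+t)$. ∎

## 3 Exact sampling of the nondegenerate solutions

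We first state the quantitative result. A query is a draw from $m$ or $\nu$, an evaluation of $K_1$, or a call to one of the two estimators in (A2).

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\rho$ be a solution of (2.1), and let $1\le\Lambda\le M$ be given. Suppose that we can sample from $m$ and that the following hold.*

- **(A1)** *The three quantities $\|d\rho/dm\|$, $\ \sup_x\int|K(x,y)|\rho(dy)$ and $\|(I+A_\rho)^{-1}\|$ are at most $\Lambda$.*
- **(A2)** *$U$ has an estimator of range $M$. Moreover $K=K_1+K_2$, where $K_1$ can be evaluated, $|K_1|\le M$, and the operator $f\mapsto K_2(fm)$ has an estimator of range $c\Lambda^{-3}$.*
- **(A3)** *We can sample from a probability measure $\nu$ with $\|K_1(\nu-\rho)\|\le c\Lambda^{-2}$.*

*Then an algorithm depending only on $\Lambda$ and $M$ outputs a point with law exactly $\rho$. Its number of queries has order $CM^C$.*

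In particular, stopping after $CM^C\log(2/\varepsilon)$ queries gives total variation error at most $\varepsilon$. The splitting in (A2) is fixed once, and it causes no error.

Our second result shows that nondegeneracy is the exact condition. Correctness is required on a neighborhood of $U$, since otherwise $\rho$ could be built into the algorithm.

**Theorem 3.2.** *Let $D\subset\mathbb R^d$ be a bounded Borel set of positive measure, and let $m$ be uniform on $D$. Let $U\in\mathcal B$ and $K(x,y)=W(x-y)$ with $W\in L^1_{\rm loc}(\mathbb R^d)$. For a solution $\rho$, the following are equivalent.*

- **(a)** *$\rho$ is nondegenerate.*
- **(b)** *There are $\varepsilon>0$ and a randomized algorithm that accesses the external potential only through its values at points of the algorithm's choice, with the following properties. For every $U'\in\mathcal B$ with $\|U'-U\|\le\varepsilon$, the law of the output is a solution for $U'$. These solutions have uniformly bounded densities. For $U'=U$, the law is $\rho$ and the expected number of evaluations is finite.*
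- **(c)** *Statement (b) holds, and the number of evaluations has an exponential tail uniformly in $U'$.*

The algorithm may depend on $D$, $W$, $U$ and $\rho$. The one we construct depends on $(U,\rho)$ only through finitely many numbers. The theorem applies, for example, to every nondegenerate bounded equilibrium of the gravitational kernel $W=-\beta/|x|$ in $\mathbb R^3$, whether stable or not.

We prepare the proof of Theorem 3.1. The constant $c$ will be decreased finitely many times. Set
$$
\pi=m_{U+K_1\nu},\qquad u=K\rho-K_1\nu,\qquad\text{so that}\quad\rho=\pi_u .
$$
By (A1)–(A3),
$$
\|u\|\le\|K_1(\rho-\nu)\|+\|K_2\rho\|\le2c\Lambda^{-2}. \tag{3.1}
$$
Hence $\|d\pi/d\rho-1\|\le Cc\Lambda^{-2}$, and $p=d\pi/dm\le2\Lambda$. By Lemma 2.2 we can sample from $\pi$ and estimate $p$ with range $24\Lambda$. Below, "polynomial cost" means cost of order $CM^C$.

Write $A=A_\pi=A_1+A_2$ according to the splitting of $K$. Since
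$$
A_2f=K_2(fp\,m)-(\pi f)\,K_2(p\,m),
$$
the operator $A_2$ has an estimator of range $Cc\Lambda^{-2}$. Also $\|A-A_\rho\|\le Cc/\Lambda$. A Neumann series therefore gives
$$
\|(I+A)^{-1}\|\le2\Lambda,\qquad\|(I+A_1)^{-1}\|\le2\Lambda. \tag{3.2}
$$

The main step is to invert the linearized equation exactly. The range must be independent of $M$, because $M$ grows when the singular part $K_2$ is made small.

**Lemma 3.1.** *The operator $R=(I+A)^{-1}$ has an estimator of range $14\Lambda$ at polynomial cost.*

*Proof.* **Step 1: the resolvent kernel.** With respect to $\pi$, the operator $A_1$ has kernel $A_1(x,y)=K_1(x,y)-K_1\pi(x)$. Put
$$
G(\cdot,y)=(I+A_1)^{-1}A_1(\cdot,y),\qquad |G|\le\kappa:=4\Lambda M .
$$
Since $A_1$ maps $L^2(\pi)$ into $\mathcal B$, the operator $I+A_1$ is also invertible on $L^2(\pi)$. The formula
$$
G(x,y)=A_1(x,y)-\big\langle A_1(x,\cdot),(I+A_1)^{-1}A_1(\cdot,y)\big\rangle_{L^2(\pi)}
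$$
shows that $G$ is jointly measurable.

With products denoting composition of kernels with respect to $\pi$, we have the pointwise identities
$$
G+A_1G=A_1=G+GA_1 . \tag{3.3}
$$
The first is the definition of $G$. The second holds because $I+A_1$ annihilates $(G+GA_1-A_1)(\cdot,y)$, by the first identity and Fubini's theorem. As an operator, $G=I-(I+A_1)^{-1}$. Hence
$$
\sup_x\int|G(x,y)|\,\pi(dy)\le3\Lambda. \tag{3.4}
$$

**Step 2: a Nyström approximation.** Fix $x,y$, and draw $X_1,\dots,X_n$ from $\pi$. Define
$$
\hat A(\xi,\zeta)=K_1(\xi,\zeta)-\frac1n\sum_jK_1(\xi,X_j),
$$
$$
\Delta(\xi,\zeta)=G(\xi,\zeta)+\frac1n\sum_j\hat A(\xi,X_j)G(X_j,\zeta)-\hat A(\xi,\zeta).
$$
Let $\xi$ and $\zeta$ be among $x,y,X_1,\dots,X_n$, and condition on them. All but at most two terms of each empirical average are then independent with the correct mean. By (3.3), $\mathbb E\Delta(\xi,\zeta)^2\le C\kappa^4/n$.

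Let $\mathbf A,\mathbf G,\boldsymbol\Delta$ be the matrices with entries $\hat A(X_i,X_j)/n$, $G(X_i,X_j)/n$ and $\Delta(X_i,X_j)/n$. In the Euclidean operator norm,
$$
(I+\mathbf A)(I-\mathbf G)=I-\boldsymbol\Delta,\qquad\|\mathbf G\|\le\kappa,\qquad\mathbb E\|\boldsymbol\Delta\|^2\le C\kappa^4/n .
$$
On the event $\|\boldsymbol\Delta\|\le1/2$, it follows that $\|(I+\mathbf A)^{-1}\|\le4\kappa$.

Solve $(I+\mathbf A)g=(\hat A(X_i,y))_i$, taking $g=0$ if the matrix is singular. Let $\hat G(x,y)$ be the number $\hat A(x,y)-n^{-1}\sum_j\hat A(x,X_j)g_j$, truncated to $[-\kappa,\kappa]$. On the above event, $I+\mathbf A$ maps $(G(X_i,y)-g_i)_i$ to $(\Delta(X_i,y))_i$. Thus
$$
|\hat G(x,y)-G(x,y)|\le|\Delta(x,y)|+4\kappa^2\Big(\frac1n\sum_i\Delta(X_i,y)^2\Big)^{1/2}.
$$
The complementary event has probability at most $C\kappa^2/\sqrt n$. Consequently
$$
\sup_{x,y}\mathbb E|\hat G(x,y)-G(x,y)|\le C\kappa^4/\sqrt n. \tag{3.5}
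$$
We take $n=\lceil C'\kappa^{10}\rceil$ with a large absolute constant $C'$.

**Step 3: reducing the range.** Given $x$, draw $Y_1,\dots,Y_n$ from $\pi$. Compute $\hat G_j=\hat G(x,Y_j)$ by independent runs of Step 2, and put $\bar G=n^{-1}\sum_j|\hat G_j|$. If $\bar G=0$ or $\bar G>6\Lambda$, return $Z=0$. Otherwise choose $j$ with probability proportional to $|\hat G_j|$, and return $(Z,Y)=(\bar G\operatorname{sign}\hat G_j,\,Y_j)$.

By symmetry, this is an estimator of range $6\Lambda$ for the operator with kernel
$$
\tilde G(x,y)=\mathbb E\big[\hat G_1\mathbf 1_{\{\bar G\le6\Lambda\}}\,\big|\,Y_1=y\big].
$$
Running the same procedure with $Y_1=y$ estimates the function $\tilde G(x,y)$ with range $\kappa$.

Given $Y_1=y$, the variable $\bar G$ has mean at most $4\Lambda$, by (3.4) and (3.5), and variance at most $\kappa^2/n$. Chebyshev's inequality and (3.5) give
$$
\sup_{x,y}|\tilde G(x,y)-G(x,y)|\le C\kappa^4/\sqrt n .
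$$

**Step 4: removing the defect.** The operator $P=I-\tilde G$ has an estimator of range $7\Lambda$. Write $P(I+A)=I-\mathcal E$. Then $\mathcal E=\mathcal E_1-PA_2$, where by (3.3)
$$
\mathcal E_1=\tilde G-A_1+\tilde GA_1=(\tilde G-G)+(\tilde G-G)A_1 .
$$
The first expression gives an estimator of range $3\kappa^2$ for the function $\mathcal E_1(x,y)$. The second gives $|\mathcal E_1|\le C\kappa^5/\sqrt n\le1/(8C_0)$.

By Lemma 2.1(2), the function $\mathcal E_1(x,y)$ has an estimator of range $1/8$. Drawing $y$ from $\pi$, so does the operator $\mathcal E_1$. The operator $PA_2$ has an estimator of range $Cc/\Lambda\le1/8$. Thus $\mathcal E$ has an estimator of range $1/4$, and
$$
R=\sum_{j\ge0}\mathcal E^jP .
$$
Choose $j$ with probability $2^{-j-1}$ and estimate $2^{j+1}\mathcal E^jP$. The range is at most $14\Lambda$, and the cost is polynomial. ∎

Next we treat the nonlinear remainder
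$$
q(v)=\frac{e^{-v}}{\pi(e^{-v})}-1+v-\pi v .
$$

**Lemma 3.2.** *There is an absolute constant $C_1$ such that the following holds for $a\le1/64$. On the ball $\|v\|\le a$, the map $q$ has Lipschitz constant at most $C_1a$. If $v$ has an estimator of range $a$, then $q(v)$ has an estimator of range $C_1a^2$. The numbers of calls to $v$ and of draws from $\pi$ can be drawn in advance, from a fixed law with an exponential moment.*

*Proof.* The first claim follows from $q(0)=0$, $q'(0)=0$ and a uniform bound on $q''$. For the second, put $d(y,z)=v(y)-v(z)$ and $t(y)=\int(e^{d(y,z)}-1)\,\pi(dz)$. Then
$$
q(v)(y)=\frac{t(y)^2}{1+t(y)}-\int\big(e^{d(y,z)}-1-d(y,z)\big)\,\pi(dz).
$$
By Lemma 2.1(1), $t$ has an estimator of range $16a$, and the last integral has one of range $32a^2$. A second application gives an estimator of range $4096a^2$ for $t^2/(1+t)$. ∎

We can now prove the two theorems.

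*Proof of Theorem 3.1.* The residual
$$
r=K\pi-K_1\nu=K_1(\pi-\nu)+K_2(p\,m)
$$
has an estimator of range $CM$. Since $\rho=\pi_u$ and $A$ annihilates constants,
$$
u=r+K(\rho-\pi)=r+A\Big(\frac{d\rho}{d\pi}\Big)=r-Au+Aq(u).
$$
Therefore
$$
u=s+(I-R)\,q(u),\qquad s=Rr. \tag{3.6}
$$
By Lemma 3.1, $I-R$ has an estimator of range $15\Lambda$.

Fix an absolute $\theta\in(0,1)$ such that $\theta$ times the mean number of calls in Lemma 3.2 is at most $1/2$. Let $a=c_1/\Lambda$, where the absolute constant $c_1\le1/64$ satisfies $15C_1c_1\le\theta/2$. Then $v\mapsto(I-R)q(v)$ has Lipschitz constant at most $1/2$ on the ball of radius $a$.

For small $c$, (3.1) places $u$ in this ball. By (3.6), $\|s\|\le2\|u\|\le4c/\Lambda$. The function $s=Rr$ has an estimator of range $C\Lambda M$. By Lemma 2.1(2), it also has one of range $4C_0c/\Lambda\le a/2$, at polynomial cost. Consider the following recursive procedure.

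> **Algorithm 1** (estimating $u(x)$).
> 1. Draw an estimate $\hat s$ of $s(x)$, of range $a/2$.
> 2. With probability $1-\theta$, return $\hat s$.
> 3. Otherwise draw $(Z,Y)$ from the estimator of $I-R$ at $x$. Form $\hat q$ at $Y$ as in Lemma 3.2, calling Algorithm 1 whenever an estimate of $v$ is needed. Return $\hat s+Z\hat q/\theta$.

The recursion tree is a subcritical Galton-Watson tree whose offspring law is fixed and has an exponential moment. Its total size therefore has order $C$. Thus the procedure terminates almost surely, and its cost is polynomial.

By induction from the leaves, every returned value is bounded by
$$
a/2+15\Lambda C_1a^2/\theta\le a .
$$
Let $v(x)$ be the mean of the output. The recursive calls are independent estimates of $v$ of range $a$, so $v=s+(I-R)q(v)$. This equation has at most one solution in the ball of radius $a$. Hence $v=u$.

Finally, $u+a\ge0$, so Lemma 2.1(3) provides a coin of bias $e^{-u(y)-a}/2$. Draw $y$ from $\pi$ until this coin shows heads. The acceptance probability is at least $1/4$, and the accepted point has law $\pi_u=\rho$. ∎

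*Proof of Theorem 3.2.* Clearly (c) implies (b).

**(a) implies (c).** Let $\Lambda$ be twice a number for which (A1) holds. Choose a polynomial $W_1$ close to $W$ in $L^1$ on a ball containing $D-D$, and put $K_1(x,y)=W_1(x-y)$.

To estimate $K_2$, draw $\xi$ from this ball with density proportional to $|W-W_1|$. Return $Y=x-\xi$ with weight
$$
Z=|D|^{-1}\,\|W-W_1\|_{L^1}\,\operatorname{sign}\big((W-W_1)(\xi)\big)\,\mathbf 1_D(Y).
$$
This gives (A2) for a suitable $W_1$ and large $M$. Since $K_1$ is uniformly continuous, some finitely supported $\nu$ satisfies (A3) with half the allowed error.

For small $\|g\|$, the implicit function theorem gives a small solution $v\in\mathcal B$ of $v=K(\rho_{g+v}-\rho)$. The measure $\rho_{g+v}$ is a solution for $U+g$, and its density tends uniformly to that of $\rho$ as $\|g\|\to0$. It therefore satisfies (A1)–(A3) with the same $\Lambda,K_1,\nu$ and a fixed $M$. Theorem 3.1 gives (c).

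**(b) implies (a).** Here constants may depend on the data, and we assume $\varepsilon\le1$. Write $A=A_\rho$ and $\Pi f=f-\rho f$, and let $\|\cdot\|_1$ be the norm of $L^1(\rho)$. The density of $\rho$ is bounded above and below. Polynomial approximation of $W$ shows that $A$ is a norm limit of finite-rank operators, both on $L^1(\rho)$ and on $\mathcal B$.

It suffices to show that $I+A$ has dense range in $L^1(\rho)$. By the Fredholm alternative it is then injective on $L^1(\rho)$. A function $f\in\mathcal B$ with $f=-Af$ then vanishes almost everywhere, hence everywhere. So $I+A$ is injective, and therefore invertible, on $\mathcal B$.

Fix $f$ with $\|f\|\le\varepsilon/2$. Partition $D$ into sets $D_1,\dots,D_n$ of equal measure, and put $f_j=f\mathbf 1_{D_j}$. Let $(1+w_j)\rho$ be the law of the output for the potential $U-\log(1+f_j)$.

Let $\alpha_j$ be the probability that the run with potential $U$ queries a point of $D_j$. Then $\sum_j\alpha_j\le\bar T$, where $\bar T$ is the expected number of evaluations. With the same random numbers, the two runs agree unless such a query occurs. Hence
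$$
\|w_j\|_1\le2\alpha_j,\qquad\|w_j\|\le C .
$$
Put $v_j=Aw_j$. Young's inequality gives $\|v_j\|_1\le C\alpha_j$. Local integrability of $W$ gives $\|v_j\|\le\omega(\alpha_j)$, for a nondecreasing function $\omega$ with $\omega(0+)=0$.

Since the output is a solution,
$$
1+w_j=\frac{(1+f_j)e^{-v_j}}{\rho\big((1+f_j)e^{-v_j}\big)} .
$$
For small $\eta$ and $\alpha_j\le\eta$, expanding this identity yields
$$
\|w_j+\Pi Aw_j-\Pi f_j\|_1\le C\big(\omega(\eta)+\eta+n^{-1}\big)\big(\alpha_j+n^{-1}\big).
$$
At most $\bar T/\eta$ indices have $\alpha_j>\eta$. Let $w$ be the sum of the $w_j$ over the remaining indices. Then
$$
\|\Pi(I+A)w-\Pi f\|_1\le C\big(\omega(\eta)+\eta+n^{-1}\big)(\bar T+1)+\frac{C\bar T}{\eta n}.
$$
Let $n\to\infty$ and then $\eta\to0$. Since $(I+A)1=1$, the function $f$ lies in the closure of the range. Such functions span a dense subspace of $L^1(\rho)$. ∎

The last argument is an infinite-dimensional counterpart of the fact that a Bernoulli factory with finite expected cost computes a Lipschitz function [17, Proposition 23].

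## 4 Exact sampling for the multi-species Poisson-Boltzmann equation

### 4.1 The problem setup

Let $D\subset\mathbb R^3$ be a bounded Borel set of positive measure, and let $\Gamma(x)=1/(4\pi|x|)$. Consider $k$ species with valences $z_s$, amounts $Q_s>0$ and bounded Borel external potentials $U_s$. For a bounded function $\psi$, let $\rho_s[\psi]$ be the probability density on $D$ proportional to $e^{-U_s-z_s\psi}$. The PB equation with coupling $\lambda>0$ is
$$
\phi=\lambda\,\Gamma*\sum_sz_sQ_s\,\rho_s[\phi],\qquad\rho_s=\rho_s[\phi]. \tag{4.1}
$$
The model in [14, Section 5.1] has two species of opposite signs, and there $\lambda$ is the inverse temperature divided by the dielectric constant.

For completeness we recall the standard well-posedness argument.

**Lemma 4.1.** *Equation (4.1) has a unique bounded solution.*

*Proof.* The right side of (4.1) defines a continuous compact map on $C(\bar D)$. By the Leray-Schauder theorem, existence follows from a uniform bound on the solutions of $\phi=\vartheta\lambda\,\Gamma*\sum_sz_sQ_s\rho_s[\phi]$ with $\vartheta\in(0,1]$. In this proof $C$ depends on all the data.

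Tilting by $e^{-z_s\phi}$ lowers the mean of $z_s\phi$. Together with Sobolev's inequality, this gives
$$
\|\nabla\phi\|_{L^2(\mathbb R^3)}^2=\vartheta\lambda\sum_sQ_s\int z_s\phi\,\rho_s[\phi]\le\vartheta\lambda\sum_sQ_s\int z_s\phi\,\rho_s[0]\le C\|\nabla\phi\|_{L^2(\mathbb R^3)} .
$$
Thus $\|\phi\|_{L^1(D)}\le C$, and Jensen's inequality bounds the normalizing constants from below. On $\{\phi>0\}$ we then have $-\Delta\phi\le C\mathbf 1_D$. The maximum principle gives $\phi\le C\,\Gamma*\mathbf 1_D$. The lower bound is symmetric.

For two solutions, put $\chi=\sum_sz_sQ_s(\rho_s-\rho_s')$. With $\mathcal H$ denoting relative entropy,
$$
\sum_sQ_s\big(\mathcal H(\rho_s|\rho_s')+\mathcal H(\rho_s'|\rho_s)\big)=-\int(\phi-\phi')\chi=-\lambda\int\chi\,\Gamma*\chi\le0 .
$$
This proves uniqueness. ∎

### 4.2 The sampling result and its proof

In this subsection $C$ depends only on $k$, the $z_s$, the $Q_s$, $|D|$ and $\operatorname{diam}D$. A query is a uniform draw from $D$, a test of membership in $D$, or an evaluation of some $U_s$.

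**Theorem 4.1.** *Suppose that $|D|$ is known, and that we are given $B\ge1$ such that $\lambda$, $\|U_s\|$ and $\|\rho_s\|$ are at most $B$ for every $s$. Then there is an algorithm whose output has law exactly $\rho_1\otimes\dots\otimes\rho_k$. Its number of queries has order $CB^C$.*

By Lemma 4.1, such a $B$ always exists. No regularity of $D$ or of the $U_s$ is assumed.

*Proof.* As in [14, Section 4], we combine one particle of each species into a single particle. Take $S=D^k$ with $m$ uniform, and set
$$
U(x)=\sum_sU_s(x_s),\qquad K(x,y)=\lambda\sum_{s,t}z_sz_tQ_t\,\Gamma(x_s-y_t).
$$
Then $\rho=\bigotimes_s\rho_s$ solves (2.1). We verify the hypotheses of Theorem 3.1.

**Verification of (A1).** The first two quantities in (A1) are at most $CB^C$. For $f\in L^2(\rho)$, let $f_s=\mathbb E_\rho[f\,|\,x_s]-\rho f$ and $\chi=\sum_sz_sQ_sf_s\rho_s$. Then
$$
A_\rho f(x)=\lambda\sum_sz_s\,\Gamma*\chi(x_s).
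$$
If $g=(I+A_\rho)f$, it follows that
$$
\sum_sQ_s\int f_sg_s\,\rho_s=\sum_sQ_s\int f_s^2\rho_s+\lambda\int\chi\,\Gamma*\chi\ \ge\ \sum_sQ_s\int f_s^2\rho_s .
$$
Hence $\|f_s\|_{L^2(\rho_s)}\le C\|g\|_{L^2(\rho)}$. Since $\Gamma\in L^2_{\rm loc}(\mathbb R^3)$, this gives
$$
\|A_\rho f\|\le C\lambda\sqrt B\,\|g\|_{L^2(\rho)} .
$$
In particular $I+A_\rho$ is injective on $L^2(\rho)$. It is invertible there because $A_\rho$ is Hilbert-Schmidt. The formula $f=g-A_\rho f$ then bounds its inverse on $\mathcal B$ by $1+C\lambda\sqrt B$. Thus (A1) holds with $\Lambda=CB^C$.

**Verification of (A2).** Split $\Gamma=\Gamma_L+Y_L$, where $Y_L(x)=e^{-L|x|}\Gamma(x)$. Then $\int Y_L=L^{-2}$. The kernel $\Gamma_L$ has the nonnegative integrable Fourier transform $|\xi|^{-2}-(|\xi|^2+L^2)^{-1}$, and $0\le\Gamma_L\le\Gamma_L(0)=L/(4\pi)$. Define $K_1$ and $K_2$ by replacing $\Gamma$ with $\Gamma_L$ and $Y_L$.

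To estimate the $(s,t)$ term of $K_2$, draw $y_t-x_s$ with density $L^2Y_L$, and draw the other coordinates uniformly from $D$. Use the weight
$$
\lambda z_sz_tQ_t\,L^{-2}|D|^{-1}\,\mathbf 1_D(y_t).
$$
The total range is at most $C\lambda L^{-2}$. So (A2) holds with $L$ and $M$ polynomial in $B$.

**Verification of (A3).** We use the averaging iteration known as entropic fictitious play [4], on a random point cloud and with a second cutoff $L'$. Draw $x_1,\dots,x_n$ uniformly from $D$. Let $\eta_s[\psi]$ be the probability measure on these points with weights proportional to $e^{-U_s-z_s\psi}$. Put
$$
\Phi[\psi]=\lambda\,\Gamma_{L'}*\sum_sz_sQ_s\,\eta_s[\psi],\qquad\psi_0=0,\qquad\psi_{j+1}=\psi_j+\frac{\Phi[\psi_j]-\psi_j}{j+1}.
$$
Let $\nu$ be the law of a point drawn from $\bigotimes_s\eta_s[\psi_n]$, averaged over the cloud. One draw from $\nu$ costs $Cn$ queries.

For the analysis, put $\sigma_s=\eta_s[\phi]$. For $|f|\le1$, write $\sigma_sf$ as the ratio of the empirical averages of $\rho_sf$ and $\rho_s$. The variance bounds for these two averages give
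$$
\mathbb E\Big|\sigma_sf-\int f\rho_s\Big|\le C\sqrt{B/n}. \tag{4.2}
$$
Apply (4.2) to $f(x)=e^{i\xi\cdot x}$ and integrate against the Fourier transform of $\Gamma_{L'}$. Adding the contribution of $Y_{L'}$, we find that $\zeta=\|\Phi[\phi]-\phi\|$ satisfies
$$
\mathbb E\zeta\le C\lambda\Big(B/L'^2+L'\sqrt{B/n}\Big). \tag{4.3}
$$

Set
$$
\mathcal D_j=\sum_sQ_s\,\mathcal H\big(\sigma_s\,\big|\,\eta_s[\psi_j]\big),\qquad\chi_j=\sum_sz_sQ_s\big(\sigma_s-\eta_s[\psi_j]\big).
$$
Both $\psi_j$ and $\Phi[\psi_j]$ are bounded by $C\lambda L'$. Hoeffding's lemma therefore gives
$$
\mathcal D_{j+1}\le\mathcal D_j+\frac{1}{j+1}\int\big(\Phi[\psi_j]-\psi_j\big)\,d\chi_j+\frac{C(\lambda L')^2}{(j+1)^2}.
$$
Decompose the integrand as
$$
(\Phi[\psi_j]-\Phi[\phi])+(\Phi[\phi]-\phi)+(\phi-\psi_j).
$$
The first term contributes at most $0$, because $\Gamma_{L'}$ is positive definite. The second contributes at most $C\zeta$. The third contributes minus a weighted sum of symmetrized relative entropies, which is at most $-\mathcal D_j$. Multiplying by $j+1$ and summing over $j$, we obtain
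$$
\mathcal D_n\le C\zeta+C(\lambda L')^2\,\frac{1+\log n}{n}.
$$
By Pinsker's inequality and (4.2),
$$
\|K_1(\nu-\rho)\|\le C\lambda L\Big(\sqrt{\mathbb E\mathcal D_n}+\sqrt{B/n}\Big).
$$
In view of (4.3), we can choose first $L'$ and then $n$, both polynomial in $B$, so that the right side is at most $c\Lambda^{-2}$. Theorem 3.1 completes the proof. ∎

For the charged colloid considered in [14], the bound on the densities is explicit.

**Corollary 4.1.** *Let $D=\{1<|x|<R_0\}$, and let $U_s=\lambda z_sQ_f\Gamma$ be the potentials of a fixed central charge $Q_f$. For every $\lambda>0$, the solution of (4.1) can be sampled exactly with a number of queries of order $C(1+\lambda)^C$, where $C$ also depends on $Q_f$.*

*Proof.* The solution is radial, by uniqueness. Newton's theorem gives $|\nabla\phi|\le C\lambda$ on $D$. Thus $\log\rho_s$ is $C\lambda$-Lipschitz in the radius. Since $\rho_s$ has mass one, $\rho_s\le C(1+\lambda)$. Apply Theorem 4.1. ∎

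## 5 Exact sampling from Gibbs updates for bounded kernels

In high dimension, the density bound in (A1) may be exponentially large. For bounded kernels we remove it by using the conditional laws of the Gibbs measure.

Let $\mu$ be any probability measure on $S$, for example $\mu\propto e^{-U}dx$ on $\mathbb R^d$. Let $|K|\le b$ with $b\ge1$, and put $n=\lceil36b^2\rceil$. A *Gibbs update* takes points $y_1,\dots,y_n$ and returns a draw from $\mu_h$, where $h=n^{-1}\sum_jK(\cdot,y_j)$. For symmetric $K$, this is the conditional law of one particle in (1.2) with $N=n+1$.

**Theorem 5.1.** *Let $\rho=\mu_{K\rho}$, and suppose that $\|(I+A_\rho)^{-1}\|\le\Lambda$ for a given $\Lambda\ge2b$. Suppose that we can sample from a probability measure $\nu$ with $\|K(\nu-\rho)\|\le c\Lambda^{-2}$. Then $\rho$ can be sampled exactly. The number of Gibbs updates, draws from $\nu$ and evaluations of $K$ has order $C\Lambda^C$. The constants $c$ and $C$ are absolute.*

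The proof needs one lemma. Its auxiliary variables resemble the minibatches of [20], and its regeneration step follows [16, 19].

**Lemma 5.1.** *Given draws from any probability measure $\nu$, one can sample exactly from $\pi=\mu_{K\nu}$ at a cost of order $Cb^C$.*

*Proof.* After adding a constant, we may assume $0\le K\le2b$. Put
$$
t(x)=\int\big(1-e^{-K(x,y)/n}\big)\,\nu(dy),\qquad\nu^x(dy)=\frac{e^{-K(x,y)/n}\,\nu(dy)}{1-t(x)} .
$$
Under $\pi(dx)\prod_{j=1}^n\nu^x(dy_j)$, the conditional law of $x$ given the $y_j$ is proportional to $e^{-f}\mu_h$, where
$$
f=K\nu+n\log(1-t)=(K\nu-nt)+n\big(\log(1-t)+t\big).
$$
Jensen's inequality gives $f\ge0$. The first summand has an estimator of range $2b^2/n$. Since $t$ has an estimator of range $2b/n$, Lemma 2.1(1) gives one of range $32b^2/n$ for the second summand. Thus $f$ has an estimator of range $1$. By Lemma 2.1(3), we have a coin of bias $e^{-f}/2\ge1/(2e)$.

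We run the Gibbs sampler for this joint law, implemented as follows. Given $x$, draw each $y_j$ from $\nu^x$ by rejection, accepting a proposal $y\sim\nu$ when a uniform variable is at most $e^{-K(x,y)/n}$. Let $y'_j$ and $\theta_j$ be the first proposal and the first uniform variable for the index $j$. Put
$$
h'=\frac1n\sum_jK(\cdot,y'_j),\qquad\tau=\frac{2b}{n}\,\#\{j:\theta_j>e^{-2b/n}\}.
$$
Then $\|h-h'\|\le\tau$ and $\mathbb E\tau\le4b^2/n\le1/9$.

Draw $x'$ from $\mu_{h'}$, toss the coin at $x'$, and draw a uniform variable $\xi$. Accept $x'$ if the coin shows heads and $\xi\le e^{h'(x')-h(x')-\tau}$. If $x'$ is rejected, draw from $\mu_h$ until the coin shows heads. In either case the new state has conditional law proportional to $e^{-f}\mu_h$. Hence the chain preserves $\pi$.

Call the step a regeneration if the first coin shows heads and $\xi\le e^{-2\tau}$. In that case $x'$ is accepted. The joint law of this event and $x'$ does not depend on $x$, and the event has probability $p_0\ge e^{-2/9}/(2e)$.

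The transition kernel therefore has the form $p_0\gamma+(1-p_0)P_0(x,\cdot)$, with a fixed probability measure $\gamma$. Invariance gives
$$
\pi=\sum_{j\ge0}p_0(1-p_0)^j\,\gamma P_0^j .
$$
This is the law of the state immediately before the second regeneration. The number of steps has order $C$, and each step has cost of order $Cb^C$. ∎

*Proof of Theorem 5.1.* Take $m=\mu_{K\nu}$, which we can sample by Lemma 5.1. The function $U=-K\nu$ has an estimator of range $b$. Moreover $\rho=m_{U+K\rho}$ and $d\rho/dm\le e^{2c}\le2$. Apply Theorem 3.1 with $K_1=K$, $K_2=0$ and $M=\Lambda$. ∎

Finally, the Gibbs measure itself supplies the initial approximation.

**Corollary 5.1.** *Let $S$ be Polish, and let $K$ be bounded, measurable and symmetric. Suppose that the free energy $\mathcal H(\eta|\mu)+\frac12\iint K\,d\eta\,d\eta$ has a unique minimizer $\rho$, and that $\rho$ is nondegenerate. Then Theorem 5.1 applies with $\nu$ equal to the one-particle marginal $\rho_{N,1}$ of the Gibbs measure, for every sufficiently large fixed $N$.*

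*Proof.* For bounded measurable $K$, the empirical measure under $\rho_N$ satisfies a large deviation principle in the weak topology. Its good rate function is the free energy minus its minimum [15]. Hence the two-particle marginal converges weakly to $\rho^{\otimes2}$. Its density with respect to $\mu^{\otimes2}$ is bounded uniformly in $N$, so the convergence also holds against bounded measurable functions.

Let $\eta_N$ be the empirical measure of the particles $2,\dots,N$. It follows that $\eta_Nf\to\rho f$ in mean square for each $f\in\mathcal B$. By dominated convergence, $\mathbb E\|K(\eta_N-\rho)\|_{L^1(\mu)}\to0$. Since $\rho_{N,1}=\mathbb E\,\mu_{K\eta_N}$ and $\rho=\mu_{K\rho}$, we conclude that $\rho_{N,1}\to\rho$ in total variation. In particular, $\|K(\rho_{N,1}-\rho)\|\to0$. ∎

The hypotheses hold under the high-temperature condition of [14]. There $\sup|K|<1$, so $\eta\mapsto\mu_{K\eta}$ is a contraction in total variation and $\|A_\rho\|<1$. The corollary covers, more generally, every temperature at which the minimizer is unique and nondegenerate. At all these temperatures, Gibbs sampling with a fixed number of particles solves (1.1) exactly.
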